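# Search by Committee: How Many Classifiers Must a Counterexample Refute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SEARCH oracle of Beygelzimer, Hsu, Langford and Zhang takes a set of classifiers and returns an example on which all of them are wrong. We determine how large that set has to be. For halfspaces in $\mathbb R^d$ under arbitrary distributions, exactly $d-1$ classifiers per query are needed to learn with $O_d(\log(1/\epsilon))$ searches and labels in the realizable case, and exactly $d$ in the agnostic case. With $q\le d-2$ classifiers, the realizable label complexity is $\Theta((d-q)/\epsilon)$ even if searches are free. For classes of VC dimension $v$ on a finite instance space, the worst-case threshold is exactly $2^v$.

## 1 Introduction

Label queries alone do little for halfspaces under arbitrary distributions. If the data lie on a circle and one point is positive, the learner has to hunt for it (Dasgupta, 2004). Beygelzimer et al. (2016) address such problems with a second oracle, SEARCH. It receives a set $V$ of classifiers and finds a mistake common to all of them. They use a set because a counterexample to a single classifier may sit on its boundary and teach nothing.

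The sets in their algorithms are whole version spaces, which are usually infinite. It would be much simpler to show the searcher a few trained models and ask for an example that fools them all. We call such a set a *committee*, after Seung et al. (1992). Can a committee do the work of a version space? How many members does it need?

Consider halfspaces in $\mathbb R^3$, with the data on a horizontal circle. Given one classifier, the oracle can typically answer with a point on the vertical axis, between the places where the classifier and the target cross that axis. It can do this forever and reveal nothing about the circle. We show that no strategy escapes this problem, and that committees of two overcome it on every distribution in $\mathbb R^3$.

The table gives our results for halfspaces in $\mathbb R^d$, $d\ge2$. Here $\epsilon$ is the excess error and $\nu$ is the optimal error. The lower bounds allow any finite number of searches.

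| Committee size | Realizable | Agnostic |
|---|---|---|
| $q\le d-2$ | $\Theta((d-q)/\epsilon)$ labels | $\Omega(\nu^2/\epsilon^2)$ labels |
| $q=d-1$ | $\Theta_d(\log\frac1\epsilon)$ labels, $O_d(\log\frac1\epsilon)$ searches | $\Omega(\nu^2/\epsilon^2)$ labels |
| $q\ge d$ | no labels, $\tilde O(d\log\frac1\epsilon)$ searches | no labels, $\tilde O(d\log\frac1\epsilon)$ searches |

The main result is the upper bound in the middle row. With $d-1$ members, no number of searches is guaranteed to reveal even the label of one given point. Such committees can, however, exclude one of the four sign patterns of any two linear forms of the target. We show that a bounded number of well-chosen exclusions and labels determines a constant fraction of any pool. The constant comes from Ramsey's theorem and depends very badly on $d$.

We also treat arbitrary classes when SEARCH ranges over a finite database. Committees of size $2^v$ learn every class of VC dimension $v$ with logarithmically many queries. One member fewer can be exponentially worse.

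**Related work.** A committee of one is a proper equivalence query (Angluin, 1988). Hanneke et al. (2021) characterize learning from such queries. They also show that majority votes of $O(v^*)$ classifiers are nearly as good as arbitrary hypotheses, where $v^*<2^{v+1}$ is the dual VC dimension (Assouad, 1983). These results require finite Littlestone dimension, which halfspaces in $\mathbb R^d$ lack.

Partial equivalence queries (Maass and Turán, 1992), class conditional queries (Balcan and Hanneke, 2012) and seed queries (Bressan et al., 2022) let the learner list the points to be searched. The closest work in spirit is that of Kontonis et al. (2024), who ask how simple a query region can be and measure simplicity by VC dimension. We use their splitting argument in Section 6. Comparison queries are another local remedy; in the worst case they succeed in the plane and fail in $\mathbb R^3$ (Kane et al., 2017). To our knowledge, the number of classifiers in a SEARCH query has not been studied.

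Our geometric lemma is a positive-fraction version of a theorem of Pór (2018) on vector sequences. The bottom row of the table is a reduction to the point location algorithm of Hopkins et al. (2020). Our lower bounds for halfspaces eliminate SEARCH and then use the distributions of Dasgupta (2004) and Kääriäinen (2006).

**Organization.** Section 2 defines the model, and Section 3 describes what a committee of halfspaces can and cannot reveal. Sections 4 and 5 prove the two columns of the table. Section 6 treats other classes. The geometric lemma is proved in Appendix A.

## 2 Definitions and Setting

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$ and $H$ a class of classifiers. Let $h^*$ minimize the error over $H$, with ties broken arbitrarily, and put $\nu=\operatorname{err}(h^*)$. The *realizable case* is $\nu=0$. Unlabeled draws from $D$ are free, and LABEL reveals the hidden label of a draw. The second oracle is that of Beygelzimer et al., with a limit on the size of its input.

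> **Oracle** $\mathrm{SEARCH}_q(V)$
>
> **Input:** a committee $V\subseteq H$ with $1\le|V|\le q$.
>
> **Output:** some $(x,h^*(x))$ such that every $h\in V$ has $h(x)\ne h^*(x)$, or $\bot$ if no $x\in\mathcal X$ qualifies.

A learner is *$\epsilon$-accurate* if, with probability at least $3/4$, it outputs a classifier of error at most $\nu+\epsilon$. This must hold for every distribution under consideration, every choice of $h^*$ and every valid oracle. Learners may be randomized and improper. Query counts are worst-case counts.

In Sections 3–5, $\mathcal X=\mathbb R^d$ with $d\ge2$. Write $\bar d=d+1$ and $\bar x=(x,1)\in\mathbb R^{\bar d}$. The class is $H=\{h_w:w\in\mathbb R^{\bar d}\}$, where $h_w(x)=+1$ if and only if $\langle w,\bar x\rangle\ge0$. It includes the two constant classifiers. Fix $w^*$ with $h^*=h_{w^*}$.

Draw a pool of $n=O((d/\epsilon)\log(1/\epsilon))$ points. With probability at least $7/8$, every halfspace that agrees with $h^*$ on the pool disagrees with it on mass at most $\epsilon$ (Blumer et al., 1989). For an upper bound it is therefore enough to recover $h^*$ on such a pool.

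## 3 The Power of a Small Committee

### 3.1 What a Committee Reveals

Our algorithms first submit the constant classifier $+1$. If the answer is $\bot$, they know the target. Otherwise they obtain a negative example.

They then maintain the set $S$ of labeled examples received, all consistent with $h^*$, and a subspace $W$ known to contain $w^*$. Initially $W=\mathbb R^{\bar d}$. Put
$$K=\{w\in W: h_w(x)=y\text{ for all }(x,y)\in S\}.$$
This set is convex and contains $w^*$. Call a linear subspace $F$ *settled* if $K\cap F=\emptyset$ or $K\subseteq F$. Since $K$ only shrinks, a settled subspace stays settled.

**Lemma 1.** *Any $t$ adaptively chosen subspaces of dimension at most $q$ can be settled with at most $t+d$ calls to $\mathrm{SEARCH}_q$.*

*Proof.* Given $F$, let $F_0$ consist of the vectors of $F$ orthogonal to $\bar x$ for every $(x,y)\in S$. Write $F=F_0\oplus F_1$. Since $S$ contains a negative example, $K\cap F_0=\emptyset$. So we may assume $p=\dim F_1\ge1$.

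The forms $w\mapsto y\langle w,\bar x\rangle$, for $(x,y)\in S$, span the dual of $F_1$. Choose a basis among them, and let $u_1,\dots,u_p\in F_1$ be the dual basis. These forms are nonnegative on $K$. Hence every $w\in K\cap F$ can be written as
$$w=u_0+\sum_{i=1}^p\lambda_iu_i,\qquad u_0\in F_0,\quad \lambda_i\ge0,\quad \lambda\ne0. \tag{1}$$
Submit the committee $\{h_{u_1},\dots,h_{u_p}\}$.

Suppose the answer is $\bot$. We claim that $w^*$ lies in the cone generated by $u_1,\dots,u_p$. Otherwise some $z$ has $\langle w^*,z\rangle<0$ and $\langle u_i,z\rangle\ge0$ for $i=1,\dots,p$. The $u_i$ are independent, so we can perturb $z$ to make all these inequalities strict and its last coordinate nonzero. Then $z$ is a nonzero multiple of some $\bar x$, and $x$ is a counterexample. This proves the claim. Replacing $W$ by $W\cap F$ now settles $F$.

Suppose the answer is $(x,y)$. If $\bar x$ lies in the span of the earlier lifted examples, then $\langle u_0,\bar x\rangle=0$ in (1). Every $w\in K\cap F$ therefore makes the committee's wrong prediction at $x$, and adding $(x,y)$ to $S$ settles $F$. If $\bar x$ lies outside that span, add the example and start again. The span can grow at most $d$ times in the whole run. ∎

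Beygelzimer et al. imitate a label query by submitting all classifiers that are positive at the point. For halfspaces, $d$ classifiers are enough.

**Proposition 1.** *With at most $t+d+1$ calls to $\mathrm{SEARCH}_d$ and no labels, a learner can either identify $h^*$ or find $\operatorname{sign}\langle w^*,z\rangle\in\{-,0,+\}$ for $t$ adaptively chosen nonzero vectors $z$.*

*Proof.* Settle the $d$-dimensional subspace $z^\perp$. By convexity, the sign of $\langle w,z\rangle$ is then constant on $K$. ∎

### 3.2 What a Committee Cannot Reveal

Let $1\le q<d$ and $k=d-q$. Write points as $(p,z)\in\mathbb R^k\times\mathbb R^q$. Let $h_{a,g}$ be the halfspace that is positive when $\langle a,p\rangle+\langle g,z\rangle\ge1$. The next result says that $\mathrm{SEARCH}_q$ can be useless for data in $\mathbb R^k\times\{0\}$.

**Proposition 2.** *Let $A\subset\mathbb R^k$ be finite. For each $a\in A$, let $D_a$ be a distribution whose instances lie in $\mathbb R^k\times\{0\}$ and for which $h_{a,0}$ is optimal. Suppose a learner is $\epsilon$-accurate on these distributions using $L$ labels and finitely many calls to $\mathrm{SEARCH}_q$. Then some learner is $\epsilon$-accurate on them using $L$ labels and no searches.*

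*Proof.* For every $g$, the classifier $h_{a,g}$ is an admissible choice of $h^*$ for $D_a$. We give each committee $V$ a countable list of answers with the following property. For almost every $g$, some answer on the list is valid for all the targets $h_{a,g}$, $a\in A$, at once.

Let the members of $V$ be given by the affine functions $f_i(p,z)=\langle a_i,p\rangle+\langle g_i,z\rangle+c_i$. There are three cases.

1. *The members are nowhere unanimous.* The list consists of $\bot$.

2. *They all predict $y$ at some $(p_0,z_0)$, and the $g_i$ do not span $\mathbb R^q$.* Choose $u\ne0$ orthogonal to every $g_i$. List the examples $((p_0,z_0+tu),-y)$ for $t\in\mathbb Z$. The committee predicts $y$ at all of these points. Almost every $g$ has $\langle g,u\rangle\neq0$. For large $|t|$ and the appropriate sign of $t$, all the targets then predict $-y$.

3. *The $g_i$ span $\mathbb R^q$.* They form a basis, since $|V|\le q$. Choose $z_0$ and $u$ with $f_i(0,z_0)=0$ and $\langle g_i,u\rangle=1$ for every $i$. List the examples $((0,z_0+u/t),-\operatorname{sign}t)$ for nonzero integers $t$. The committee predicts $\operatorname{sign}t$ at these points. Almost every $g$ has $\langle g,z_0\rangle\ne1$. All the targets then take one common value near $(0,z_0)$, so an answer with large $|t|$ and the appropriate sign is valid.

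All these choices can be made Borel in the coefficients of $V$. Let the oracle for $h_{a,g}$ give the first listed answer that is valid for the whole of $A$. If there is none, it gives any valid answer.

The new learner draws $g$ from a standard Gaussian and runs the old learner, computing the listed answers itself. This requires no knowledge of $a$. Fix the old learner's coins and unlabeled draws. Under label answers and listed answers it can submit only countably many committees. So with probability one, $g$ is exceptional for none of them and the simulation is exact. Averaging the old guarantee over $g$ proves the claim. ∎

## 4 Realizable Case

### 4.1 Combining LABEL with Committees of Size $d-1$

In this section pool points are distinct, and we identify them with their lifts in $\mathbb R^{\bar d}$. Put $R=4\bar d^{\,2}$ and $M=\bar d^{\,3}$.

Let $E\subseteq\mathbb R^{\bar d}$ be a subspace with linear coordinates $\xi_1,\dots,\xi_r$. For $z,z'\in E$, write $z\prec z'$ if all coordinates of both points are positive and
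$$\frac{\xi_b(z')}{\xi_a(z')}\ \ge\ R\,\frac{\xi_b(z)}{\xi_a(z)}\qquad\text{for all }a<b.$$
A *ladder* in a pool $P$ consists of such coordinates, *rungs* $z_0,\dots,z_M\in P\cap E$, and nonempty *blocks* $B_1,\dots,B_M\subseteq P\cap E$, such that
$$z_{j-1}\prec z\prec z_j\qquad\text{for all }z\in B_j.$$

**Lemma 2.** *There are $N$ and $\kappa>0$, depending only on $d$, such that every pool of $n\ge N$ points has a ladder whose blocks all have size at least $\kappa n$.*

The proof is in Appendix A.

Given a ladder, expand each $w$ on $E$ as $\langle w,z\rangle=\sum_aw_a\xi_a(z)$. The coefficients $w_1,\dots,w_r$ are independent linear forms of $w$. For $a<b<c$, define
$$s_j=\frac{\xi_b(z_j)}{\bar d\,\xi_a(z_j)},\qquad t_j=\frac{\xi_b(z_j)}{\bar d\,\xi_c(z_j)}.$$
The $s_j$ increase and the $t_j$ decrease. For $1\le j_1<j_2<j_3\le M$, put
$$\varphi(w)=w_a+\frac{s_{j_2}}2\,w_b,\qquad \psi(w)=\frac{w_a}{s_{j_3}}+\frac{w_c}{t_{j_1}}+\frac34\,w_b. \tag{2}$$
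These two forms are independent, so $\ker\varphi\cap\ker\psi$ has dimension $d-1$. We call the subspaces obtained in this way the *tests* of the ladder. There are at most $\bar d^{\,12}$ of them.

> **Algorithm 1** LADDER
>
> **Input:** a pool $P$; oracles LABEL and $\mathrm{SEARCH}_{d-1}$.
>
> 1. Initialize $K$ as in Section 3.1.
> 2. While $|P|\ge N$:
>    - (a) Find a ladder in $P$ as in Lemma 2.
>    - (b) Call LABEL on its rungs.
>    - (c) Settle all its tests using Lemma 1.
>    - (d) Remove from $P$ each point on which all $h_w$, $w\in K$, agree, and record their common label.
> 3. Call LABEL on the remaining points.

**Theorem 1.** *Assume $\nu=0$. LADDER correctly labels any pool of $n\ge2$ points in $\mathbb R^d$ with $O_d(\log n)$ calls to LABEL and $\mathrm{SEARCH}_{d-1}$. Hence $O_d(\log(1/\epsilon))$ calls suffice for $\epsilon$-accurate learning. Conversely, every $\epsilon$-accurate learner with these oracles needs $\Omega(\log(1/\epsilon))$ labels.*

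**Polynomial example.** Suppose the coordinates of a point are $(1,x,\dots,x^d)$, and the rungs are at rapidly growing values of $x$. A classifier is then the sign of a polynomial. To change sign twice between consecutive rungs, it needs three monomials of alternating sign that dominate in turn. The ratios of their coefficients locate the block where this happens. Different blocks give regions arranged along a convex curve in the plane of these ratios, and the forms (2) cut four such regions into four quadrants.

### 4.2 Proof of Theorem 1

**Lemma 3.** *After Step 2(c), there is a block on which all $h_w$, $w\in K$, agree.*

*Proof.* Let $w$ be nonzero on $E$, and let $z\in E$ have positive coordinates. Call an index $a$ *leading for $w$ at $z$* if $w_a$ has sign $h_w(z)$ and
$$|w_a|\xi_a(z)\ \ge\ \frac1{\bar d}\max_b|w_b|\xi_b(z).$$
A leading index exists. Indeed, the terms of sign $h_w(z)$ have at least as much total magnitude as the others. Their total is therefore at least the magnitude of the largest term, and there are at most $\bar d$ of them.

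Suppose $z\prec z'$, with $a$ leading at $z$ and $b$ leading at $z'$. Then $a\le b$, since $a>b$ would give
$$\bar d\ \ge\ \frac{|w_a|\xi_a(z')}{|w_b|\xi_b(z')}\ \ge\ R\,\frac{|w_a|\xi_a(z)}{|w_b|\xi_b(z)}\ \ge\ 4\bar d.$$
If $h_w(z)\ne h_w(z')$, then $w_a$ and $w_b$ have opposite signs, so $a<b$. (Pór, 2018, Lemma 2.1, uses the same kind of monotonicity.) Consequently the labels of the rungs change at most $d$ times. This also holds if $w^*$ vanishes on $E$, since they are then all positive.

Call $j$ *undecided* if $z_{j-1}$ and $z_j$ have the same label $\sigma$, but $h_w(z)=-\sigma$ for some $w\in K$ and $z\in B_j$. Fix such a witness $(w,z)$. The vector $w$ is nonzero on $E$ and has leading indices $a<b<c$ at $z_{j-1},z,z_j$ respectively. Call $(\sigma,a,b,c)$ the *type* of $j$.

The ratios $\alpha=-w_a/w_b$ and $\beta=-w_c/w_b$ are positive. We claim that
$$s_{j-1}\le\alpha\le\frac{s_j}4,\qquad t_j\le\beta\le\frac{t_{j-1}}4. \tag{3}$$
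The lower bounds hold because $a$ leads at $z_{j-1}$ and $c$ leads at $z_j$. Since $b$ leads at $z$,
$$\alpha\le\bar d\,\frac{\xi_b(z)}{\xi_a(z)}\le\frac{\bar d}R\,\frac{\xi_b(z_j)}{\xi_a(z_j)}=\frac{s_j}4,\qquad \beta\le\bar d\,\frac{\xi_b(z)}{\xi_c(z)}\le\frac{\bar d}R\,\frac{\xi_b(z_{j-1})}{\xi_c(z_{j-1})}=\frac{t_{j-1}}4.$$

Suppose four undecided indices $j_1<j_2<j_3<j_4$ have the same type. Take the forms (2) for this type and for $j_1,j_2,j_3$. By (3), the four witnesses give the following signs.

| Witness for | $\varphi/(-w_b)=\alpha-s_{j_2}/2$ | $\psi/(-w_b)=\alpha/s_{j_3}+\beta/t_{j_1}-3/4$ |
|---|---|---|
| $j_1$ | negative | positive, as $\beta\ge t_{j_1}$ |
| $j_2$ | negative | negative, as $\alpha\le s_{j_3}/4$ and $\beta\le t_{j_1}/4$ |
| $j_3$ | positive | negative, for the same reason |
| $j_4$ | positive | positive, as $\alpha\ge s_{j_3}$ |

For all four witnesses, $-w_b$ has sign $\sigma$. So the image of $K$ under $(\varphi,\psi)$ meets all four open quadrants. Being convex, it contains the origin. Thus $K$ meets $\ker\varphi\cap\ker\psi$ without being contained in it. This is impossible, because that test was settled.

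Each type therefore occurs at most three times, and at most $6\binom{\bar d}3$ indices are undecided. Since $6\binom{\bar d}3+d<M$, some $j$ has equally labeled rungs and is not undecided. All of $K$ agrees on $B_j$. ∎

We now prove Theorem 1. Every recorded label is correct because $w^*\in K$. By Lemmas 2 and 3, each iteration removes at least a $\kappa$ fraction of $P$, so there are at most $1+\kappa^{-1}\ln n$ iterations. Each uses $M+1$ labels and at most $\bar d^{\,12}$ tests. The rest of the run uses at most $d+1$ further searches and $N$ further labels. This proves the upper bound.

For the lower bound, apply Proposition 2 with $k=1$. Take the uniform distribution on $\{1,\dots,m\}$, where $m=\lfloor1/(3\epsilon)\rfloor$, and let $A=\{1,1/2,\dots,1/m\}$. The resulting $m$ thresholds are pairwise at distance at least $3\epsilon$. With its coins and unlabeled draws fixed, a learner using $L$ labels has at most $2^L$ outputs. Hence $2^L\ge3m/4$. ∎

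### 4.3 Smaller Committees

Below the threshold, each member of the committee is worth one dimension.

**Theorem 2.** *Assume $\nu=0$, $1\le q\le d-2$ and $\epsilon\le1/256$. If calls to $\mathrm{SEARCH}_q$ are free, the optimal number of labels for $\epsilon$-accurate learning is $\Theta((d-q)/\epsilon)$, with absolute constants.*

*Proof.* Put $k=d-q\ge2$.

*Lower bound.* Take $\ell=\lfloor k/2\rfloor$ mutually orthogonal planes in $\mathbb R^k$. Place $m=\lfloor1/(4\epsilon)\rfloor\ge64$ points on the unit circle of each, and use the uniform distribution on these $\ell m$ points. Choose one point on each circle, uniformly and independently, and let $a$ be their sum. Then $h_{a,0}$ is positive exactly at the chosen points. By Proposition 2, we may assume the learner uses $L$ labels and no searches.

When the learner halts, let it also query up to $2\ell$ of the points it predicts positive. An output of error at most $\epsilon$ misclassifies at most $\ell/4$ points. In that event, the extended learner finds at least $3\ell/4$ positive points. So it finds at least $9\ell/16$ in expectation.

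On any one circle, the probability of finding the positive point within the first $m/4$ queries to that circle is at most $1/4$. At most $4(L+2\ell)/m$ circles receive more queries than that. Therefore
$$\frac{9\ell}{16}\le\frac\ell4+\frac{4(L+2\ell)}m,$$
which gives $L\ge3\ell m/64=\Omega(k/\epsilon)$.

*Upper bound.* Draw a pool large enough that, with probability at least $7/8$, the pool error of every halfspace is within $\epsilon/2$ of its true error. For each linearly independent set $T$ of $k+1$ lifted pool points, settle the $q$-dimensional subspace $T^\perp$.

The classifiers in $K$ now have VC dimension at most $k$ on the pool. Indeed, a shattered set $T$ of size $k+1$ would be independent. Taking convex combinations to make one inner product zero at a time, we would obtain a vector in $K\cap T^\perp$. But $K$ would also contain a vector negative on $T$, so $T^\perp$ would not be settled.

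A class of VC dimension $k$ can be learned to error $\epsilon/4$, with probability at least $7/8$, from $O(k/\epsilon)$ random labeled examples (Hanneke, 2016). Apply this to the uniform distribution on the pool. Output the halfspace closest on the pool to the resulting predictor. Its pool error is at most $\epsilon/2$, so its true error is at most $\epsilon$. ∎

## 5 Non-Realizable Case

Committees of size $d-1$ leave a one-dimensional problem to LABEL. With noisy labels that problem is already expensive, and the threshold moves up by one.

**Theorem 3.** *For halfspaces in $\mathbb R^d$:*

1. *There is a learner that is $\epsilon$-accurate for every distribution, uses no labels, and makes $O(d\log^2 d\cdot\log(d/\epsilon))$ calls to $\mathrm{SEARCH}_d$.*
2. *Let $0<\epsilon\le\nu\le1/4$. A learner using $\mathrm{SEARCH}_{d-1}$ that is $\epsilon$-accurate whenever the optimal error is $\nu$ needs $\Omega(\nu^2/\epsilon^2)$ labels.*

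*Proof.* Hopkins et al. (2020, Theorem 1.5) prove the following. Given $n$ vectors in $\mathbb R^{\bar d}$, the signs of their inner products with an unknown $w^*$ can be found, with probability at least $1-\delta$, from $O(\bar d\log^2\bar d\cdot\log(n/\delta))$ queries of the form $\operatorname{sign}\langle w^*,z\rangle$. Run their algorithm on the pool of Section 2 with $\delta=1/8$, answering its queries by Proposition 1. SEARCH reports the labels of $h^*$, so the noise plays no role. This proves part 1.

For part 2, apply Proposition 2 with $k=1$ and $A=\{0,1\}$. Put $\mu=2(\nu+\epsilon)$ and $\gamma=\epsilon/\mu\le1/4$. Give the origin mass $1-\mu$ and label $-1$. Give the point $p=1$ mass $\mu$, and let it be positive with probability $1/2-\gamma$ when $a=0$ and $1/2+\gamma$ when $a=1$.

In both cases $h_{a,0}$ is optimal, with error $\nu$. The wrong prediction at $p=1$ adds $2\epsilon$ to the error. So the learner must distinguish coins of bias $1/2\pm\gamma$ with probability at least $3/4$. This takes $\Omega(\gamma^{-2})=\Omega(\nu^2/\epsilon^2)$ tosses. ∎

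## 6 Other Hypothesis Classes

Now let $\mathcal X$ be a finite database. If $H$ has VC dimension $v$, Sauer's lemma gives $\ln|H|\le v\ln(|\mathcal X|+1)$. The algorithms below use no labels, so they apply at any noise level.

**Theorem 4.** *Let $\mathcal X$ be finite.*

1. *If $H$ has VC dimension at most $v$, then $3(v+1)2^v\ln|H|$ calls to $\mathrm{SEARCH}_{2^v}$ identify $h^*$.*
2. *Suppose $\mathcal X\subset\mathbb R^d$ and each classifier is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. Then $O_{b,d}(\log|H|)$ calls to $\mathrm{SEARCH}_{d+1}$ identify $h^*$.*
3. *Both committee sizes are optimal. Let $q=2^v-1\geq 1$ or $q=d$, respectively, and let $\epsilon\le1/8$. There is a class of the corresponding kind (with $b=2$ in the second case) and with $|H|\le q/\epsilon$, for which realizable $\epsilon$-accurate learning requires $\Omega(1/\epsilon)$ calls to LABEL and $\mathrm{SEARCH}_q$ in total.*

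In part 2, the committee size does not depend on the number of parameters of the classifiers.

Let $G$ be a $q$-uniform hypergraph on $\{1,\dots,m\}$, with $m>q$ and $e\ge1$ edges. Say that $H$ *contains* $G$ if there are $h_1,\dots,h_m\in H$ and, for each edge $A$, a pair $(x_A,y_A)$ such that
$$h_j(x_A)=y_A\iff j\in A.$$

**Lemma 4.** *If $H$ does not contain $G$, then $3e(m-q)\ln|H|$ calls to $\mathrm{SEARCH}_q$ identify $h^*$.*

*Proof.* The first step adapts the sampling argument behind Matoušek's (2004) fractional Helly theorem. Put $\eta=1/(e(m-q))$, and let $C\subseteq H$ be nonempty. Call $(x,y)$ *rare* if fewer than $\eta|C|$ members of $C$ predict $y$ at $x$. We claim that some committee of at most $q$ members of $C$ makes no rare prediction unanimously.

Suppose not, and fix a unanimous rare pair for every $q$-tuple from $C$. Draw $h_1,\dots,h_m$ uniformly and independently from $C$. For each edge $A$, let $(x_A,y_A)$ be the pair fixed for $(h_j)_{j\in A}$. If $j\notin A$, then $h_j$ is independent of this pair, so $\Pr[h_j(x_A)=y_A]<\eta$. With positive probability none of these $e(m-q)$ events occurs. Then $H$ contains $G$, a contradiction.

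Now let $U$ be the set of remaining candidates, with $|U|\ge2$. As in Kontonis et al. (2024), start from $C=U$ and repeatedly restrict $C$ to its majority label at a point where its members disagree. Stop as soon as $|C|\le2|U|/3$. Each step keeps at least half, so $|C|\ge|U|/3$. Submit the committee that the claim provides for $C$.

If the answer is $\bot$, then $h^*$ satisfies all the restrictions defining $C$, and we discard $U\setminus C$. A counterexample contradicts a prediction that is not rare, so it eliminates at least $\eta|C|$ candidates. Either way, $U$ loses at least an $\eta/3$ fraction. ∎

*Proof of Theorem 4.* For part 1, let the vertices of $G$ be the $2^{v+1}$ subsets of $\{1,\dots,v+1\}$. Let the $i$th edge consist of the $2^v$ subsets containing $i$. A class containing $G$ shatters $v+1$ points, so Lemma 4 applies.

For part 2, let $G$ be the complete $(d+1)$-uniform hypergraph on $m$ vertices. If $H$ contains $G$, then $(h_1(x),\dots,h_m(x))$ takes at least $\frac12\binom m{d+1}$ values. But $bm$ polynomials of degree at most $b$ have only $O_{b,d}(m^d)$ sign patterns on $\mathbb R^d$ (Pollack and Roy, 1993). So Lemma 4 applies for some $m$ depending only on $b$ and $d$.

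For part 3, put $m=\lfloor q/(3\epsilon)\rfloor\ge2q$. Let $\mathcal X$ consist of the $q$-subsets of $\{1,\dots,m\}$, with the uniform distribution. Let $h_j(A)=+1$ if and only if $j\in A$.

Each point is positive for only $q$ classifiers, so the VC dimension is at most $v$ when $q<2^v$. To place the class in $\mathbb R^q$, identify $A$ with the non-leading coefficients of the polynomial $\prod_{i\in A}(T-i)$. Then $h_j$ is the indicator of the hyperplane of monic polynomials that vanish at $j$.

Distinct classifiers are at distance $\frac{2q(m-q)}{m(m-1)}\ge\frac qm\ge3\epsilon$. For each committee, fix a $q$-set $A$ containing the indices of its members. Unless the target's index is in $A$, the oracle answers $(A,-1)$. Likewise, $\mathrm{LABEL}(A)=-1$ unless the target's index is in $A$.

Fix the learner's coins and draws, and follow the run in which all $t$ answers have this form. It is the true run for all but at most $tq$ targets, and its output is $\epsilon$-close to at most one target. Averaging gives $tq+1\ge3m/4$, so $t=\Omega(1/\epsilon)$. ∎

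The finiteness of $\mathcal X$ matters. Some classes do need infinite version spaces.

**Proposition 3.** *There is a class of VC dimension $2$ that is learnable in the realizable case with two unrestricted searches and $O(\log(1/\epsilon))$ labels. Any $\epsilon$-accurate learner for it that uses only finite committees, and a number of searches bounded in terms of $\epsilon$, needs $\Omega(1/\epsilon)$ labels.*

*Proof.* Let $\mathcal X$ be two copies of $\{1,2,\dots\}$. Let $h_{i,t}$ be positive at the point $i$ of the first copy and at the points $1,\dots,t$ of the second. Write the target as $h_{i^*,t^*}$.

Submitting $\{h_{i,t}:i\le2,\ t\ge1\}$ reveals $i^*$ or shows that $i^*\le2$. In the latter case, submitting $\{h_{1,t}:t\ge1\}$ determines $i^*$. Binary search on a pool then handles the second copy.

For the lower bound, take the uniform distribution on $\lfloor1/(4\epsilon)\rfloor$ points of the first copy. If a finite committee has largest threshold $t<t^*$, the oracle returns the point $t+1$ of the second copy with label $+1$. The learner can generate these answers itself, and the probability that this simulation is exact tends to one as $t^*\to\infty$. The lower bound in the proof of Theorem 2, with $\ell=1$, now applies. ∎

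## 7 Discussion

Defining SEARCH through sets of classifiers is essential already for halfspaces in $\mathbb R^3$. The sets can nevertheless be small, and one member can make the difference between $1/\epsilon$ and $\log(1/\epsilon)$ queries.

Two questions remain. First, Theorem 1 locates the realizable threshold exactly, but its constant is of Ramsey type. Do $\operatorname{poly}(d)\log(1/\epsilon)$ queries suffice with $d-1$ members? Second, bounded committees suffice for halfspaces and fail for the class of Proposition 3. Which property of a class on an infinite domain decides between these outcomes?

## A Proof of Lemma 2

Pór (2018, Theorem 1.3) shows that every long sequence of vectors in general position has a long subsequence that is $\prec$-increasing in some coordinates. To obtain large blocks, we need the coordinates to be determined by a few of the points. We therefore give a direct proof. As in Pór's argument, the coordinates vanish on initial and final terms of the sequence.

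Order $P$ arbitrarily. All tuples below are increasing in this order. For $2\le r\le\bar d$, call a tuple
$$(l_1,\dots,l_{r-1},\ p_0,\dots,p_{2M},\ m_1,\dots,m_{r-1})$$
*good of rank $r$* if the following hold:

- it spans an $r$-dimensional space $E$;
- some determinant $[\,\cdot\,]$ on $E$ is positive on all its $r$-subtuples;
- $p_0\prec p_1\prec\dots\prec p_{2M}$ in the coordinates
$$\xi_a(z)=[\,l_1,\dots,l_{a-1},\ z,\ m_a,\dots,m_{r-1}\,],\qquad a=1,\dots,r.$$

Under the first two conditions, these forms are indeed coordinates. Their values at $l_1,\dots,l_{r-1},p_0$ form a triangular matrix with nonzero diagonal. The $l_i$ and $m_i$ determine $E$, and they determine the coordinates up to a common positive factor. So they determine the relation $\prec$.

**Claim.** *There is $N=N(d)$ such that any $N$ points of $P$ contain a good tuple.*

*Proof.* We apply Ramsey's theorem for hypergraphs a bounded number of times. By taking $N$ large, we can make the final subsequence as long as we wish.

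First pass to a subsequence in which, for each size up to $\bar d+1$, the subsets of that size are all independent or all dependent. Let $r$ be the largest independent size. Distinct lifted points are pairwise independent, so $2\le r\le\bar d$. The subsequence spans an $r$-dimensional space $E$. Pass to a further subsequence on whose $r$-tuples a determinant on $E$ has constant sign, and take that sign to be positive.

For $1\le a<r$, write an $(r+2)$-tuple as $(L,y_1,y_2,y_3,y_4,Q)$ with $|L|=a-1$. Put $\omega(y,y')=[L,y,y',Q]$. Call the tuple *$a$-wide* if
$$\frac{\omega(y_1,y_3)\,\omega(y_2,y_4)}{\omega(y_1,y_2)\,\omega(y_3,y_4)}\ \ge\ R. \tag{4}$$
Pass to a subsequence in which, for each $a$, either all $(r+2)$-tuples are $a$-wide or none is. We show that at least one is.

Let $L$ be the first $a-1$ terms and $Q$ the last $r-1-a$. Let $y_-$ and $y_+$ be the first and last of the remaining terms. For $y$ strictly between them, put $\tau(y)=\omega(y_-,y)/\omega(y,y_+)$. The form $\omega$ is a determinant on the plane $E/\operatorname{span}(L,Q)$. For $y$ before $y'$, the Plücker identity gives
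$$\tau(y')-\tau(y)=\frac{\omega(y_-,y_+)\,\omega(y,y')}{\omega(y,y_+)\,\omega(y',y_+)}>0.$$
With $\tau_i=\tau(y_i)$, the left side of (4) therefore equals
$$\frac{\tau_3-\tau_1}{\tau_2-\tau_1}\cdot\frac{\tau_4-\tau_2}{\tau_4-\tau_3}.$$
Both factors are at least one.

Take $2R+3$ terms between $y_-$ and $y_+$, and find the smallest gap between their consecutive $\tau$-values. At least $R+1$ gaps lie on one side of it. If they lie to the right, let $y_1,y_2$ bound the smallest gap, and let $y_3,y_4$ be the last two of these terms. The first factor is then at least $R$. The other case is symmetric. Hence all $(r+2)$-tuples are $a$-wide, for every $a$.

Now take any tuple of the required length from the subsequence. For $i<j$ and $a<r$, apply (4) with
$$L=(l_1,\dots,l_{a-1}),\qquad (y_1,y_2,y_3,y_4)=(l_a,p_i,p_j,m_a),\qquad Q=(m_{a+1},\dots,m_{r-1}).$$
It reads
$$\frac{\xi_{a+1}(p_j)}{\xi_a(p_j)}\ \ge\ R\,\frac{\xi_{a+1}(p_i)}{\xi_a(p_i)}.$$
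All these coordinates are positive. Multiplying over consecutive values of $a$ gives $p_i\prec p_j$, so the tuple is good. ∎

We now count good tuples. For some $r$, at least a $1/\bar d$ fraction of the $N$-subsets of $P$ contain a good tuple of rank $r$. Such tuples have length $\ell=2M+2r-1$. A fixed one lies in at most an $(N/n)^\ell$ fraction of the $N$-subsets. So there are at least $n^\ell/(\bar dN^\ell)$ good tuples of rank $r$.

By averaging, we can fix all entries other than $p_1,p_3,\dots,p_{2M-1}$ so that at least $n^M/(\bar dN^\ell)$ completions are good. These completions share the same relation $\prec$. Put $z_j=p_{2j}$, and let $B_j$ be the set of values that $p_{2j-1}$ takes in the good completions. This is a ladder.

There are at most $|B_j|\,n^{M-1}$ good completions, so $|B_j|\ge n/(\bar dN^\ell)$ for every $j$. Lemma 2 follows with $\kappa=1/(\bar dN^{2M+2\bar d})$. ∎
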